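\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Sch}{\kw{Sch}}
\newcommand{\mt}{\kw{mt}}
\newcommand{\PL}{\kw{PL}}
\newcommand{\adom}{\kw{Adom}}
\newcommand{\chase}{\kw{Chase}}
\newcommand{\In}{\kw{In}}
\newcommand{\Vis}{\kw{Vis}}
\newcommand{\acc}{\kw{acc}}
\newcommand{\amd}{\kw{AMonDet}}
\newcommand{\np}{\kw{NP}}
\newcommand{\exptime}{\kw{EXPTIME}}
\newcommand{\twoexp}{\kw{2EXPTIME}}
\DeclareMathOperator{\dom}{dom}

\title{Simpler Proofs for Answering Queries\\ Using Result-Bounded Data Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
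\maketitle

\begin{abstract}
A result-bounded access method looks up the tuples that match a binding, but
returns only a limited number of them. Amarilli and Benedikt showed when such
methods can be simplified, and bounded the complexity of deciding whether a
monotone plan answers a Boolean conjunctive query on all instances, finite or
infinite. We give shorter proofs of their simplification theorems and upper
bounds. We first treat inclusion dependencies (IDs), functional dependencies
(FDs), and unary IDs together with FDs having non-empty left-hand sides. For
these three classes, a counting argument reduces answerability to one ordinary
containment test under the given IDs. This replaces their linearization
technique, and lowers the bound for the third class from $\exptime$ to $\np$. We
then show that the values of the result bounds are irrelevant under
equality-free first-order constraints, and also under any mix of
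tuple-generating dependencies and FDs.
\end{abstract}

\section{Introduction}

A Web service usually does not hand over a whole relation. It offers
\emph{access methods}, which take values for some attributes and return the
tuples that have these values. To evaluate a query, we must then find a
\emph{plan} that calls the methods, with the help of any integrity constraints
known to hold.

\begin{example}\label{ex:shop}
A shop has relations $\kw{Order}(\mathit{id},\mathit{client})$,
$\kw{Parcel}(\mathit{id},\mathit{code})$, and
$\kw{Scan}(\mathit{code},\mathit{depot})$. The same ids occur in $\kw{Order}$
and in $\kw{Parcel}$, and every parcel code occurs in $\kw{Scan}$. One method
lists the scans, and another finds the parcels with a given code. We can tell
whether there is an order by listing the scans and looking up their codes. Now
give the first method a \emph{result bound}, so that it lists at most 100 scans.
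The plan becomes wrong, because these scans may all be unrelated to the shop's
parcels.
\end{example}

Amarilli and Benedikt~\cite{AB18} introduced result bounds and studied the
\emph{answerability} problem, which asks whether a correct plan exists. Their
main result is a classification by constraint class (Table~1 of~\cite{AB18}).
For each class, it says how the result bounds can be \emph{simplified} and how
hard answerability is. The most difficult entries are the upper bounds for
bounded-width inclusion dependencies (IDs), and for unary IDs (UIDs) with
functional dependencies (FDs).

In this paper we reprove the simplification results and upper bounds of this
classification, in the following form. The terms are defined in
Section~\ref{sec:prelim}. An FD is \emph{standard} if its left-hand side is
non-empty.

\begin{theorem}\label{thm:main}
Consider the answerability of Boolean conjunctive queries by monotone plans,
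over finite and infinite instances, in schemas with result bounds.
\begin{enumerate}
\item[(a)] If the constraints are IDs, or FDs, or UIDs and standard FDs, then a
query is answerable iff it is answerable in the FD simplification. For IDs, this
is the existence-check simplification.
\item[(b)] For these three classes, answerability is in $\exptime$, and it is in
$\np$ for every fixed bound on the width of the IDs. In particular, it is in
$\np$ for the second and third classes.
\item[(c)] If the constraints are equality-free first-order sentences, or
tuple-generating dependencies (TGDs) and arbitrary FDs, then a query is
answerable iff it is answerable in the choice simplification.
\item[(d)] For frontier-guarded TGDs, answerability is in $\twoexp$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:results} compares this with~\cite{AB18}. Two entries are
stronger. For UIDs and standard FDs, we get FD simplification and an $\np$
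bound. Choice simplification holds for all IDs and FDs, which~\cite{AB18} leaves
open. The restriction to standard FDs in the presence of UIDs is not stated
in~\cite{AB18}, but the proofs there need it too: they use the fact that firing
a UID never violates an FD. We prove no complexity bound for UIDs mixed with
non-standard FDs.

\begin{table}[t]
\centering\small
\caption{Results on monotone answerability. The matching lower bounds hold
without result bounds. Like~\cite{AB18}, we take them from earlier
work~\cite{Li03,BBB13,book}.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Constraints} & \textbf{Simplification} & \textbf{Complexity} &
\textbf{Theorems in~\cite{AB18}}\\
\midrule
IDs & Existence-check & $\exptime$-complete & 4.2, 5.3\\
Bounded-width IDs & Existence-check & $\np$-complete & 4.2, 5.4\\
FDs & FD & $\np$-complete & 4.5, 5.2\\
UIDs, standard FDs & FD & $\np$-complete & 6.4 (choice), 7.2 ($\exptime$)\\
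TGDs and FDs & Choice & & 6.4 (UIDs and FDs)\\
Equality-free FO & Choice & & 6.3\\
Frontier-guarded TGDs & Choice & $\twoexp$-complete & 6.3, 7.1\\
\bottomrule
\end{tabular}
\end{table}

Our first step (Section~\ref{sec:simplify}) is to chase the query $Q$ with the
IDs and collect the set $V$ of facts that the methods reveal. We show that $Q$
is answerable iff $V$ entails $Q$. One construction handles the three classes
and proves~(a).

Our second step (Section~\ref{sec:decide}) contains the main idea. The chase has
one tree for each atom of $Q$, and \emph{a smallest subset of $V$ that entails
$Q$ takes at most one fact from each tree}. So the joins on nulls in $V$ can be
forgotten. What remains is a finite query $Q^*$, and $Q$ is answerable iff $Q^*$
is contained in $Q$ under the original IDs. This proves~(b).

Last, Sections~\ref{sec:choice} and~\ref{sec:fg} prove~(c) and~(d).

\paragraph*{Related work.}
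In~\cite{AB18} and its journal version~\cite{AB22}, answerability is translated
to containment under two copies of the constraints plus accessibility axioms.
For bounded-width IDs, these are then \emph{linearized}. This needs normal forms
for chase proofs, and an extension of the theorem of Johnson and
Klug~\cite{JK84} from bounded width to bounded ``semi-width''. The $\exptime$
bound for UIDs and FDs needs a more general linearization theorem, whose full
proof is a separate article~\cite{AB26}. The $\exptime$ bound for IDs is derived
from~\cite{BBB13}, and plans are obtained through interpolation~\cite{book}. Our
upper bounds use none of these tools. They use two known bounds on plain
containment: the original theorem of~\cite{JK84}, which we reprove in the
appendix, and, for~(d) only, the bound for frontier-guarded TGDs~\cite{BMRT11}.

We keep several ideas from~\cite{AB18}, and prove what we need about them. They
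are access monotonic-determinacy, the flooding of an access with fresh tuples,
the cloning of values for equality-free constraints, the derived accessibility
rules and the sets of accessible positions of Section~\ref{sec:decide}, and the
reduction of Section~\ref{sec:fg}. Chasing a query, extracting what is visible,
and chasing again is a familiar test in view-based
rewriting~\cite{DLN07,NSV10}. Lemma~\ref{lem:complete} is the usual separability
argument~\cite{JK84,CLR03}. The counting in Lemma~\ref{lem:star} builds on the
observation that a rewriting needs no more atoms than the query~\cite{LMSS95}.
Section~\ref{sec:choice} uses direct products~\cite{Fagin82}, a Boolean
power~\cite{BS81}, and a compactness argument of the kind used for preservation
theorems.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Data and queries.}
An \emph{instance} $I$ is a finite or infinite set of facts, and $\adom(I)$ is
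its set of values. Throughout, $Q$ is a non-empty Boolean conjunctive query (CQ)
and $K$ is its set of constants. Homomorphisms must fix the values of $K$. We
identify CQs with finite instances, reading values outside $K$ as variables.
Thus $Q$ holds in $I$ iff $Q$ has a homomorphism to $I$.

\paragraph*{Integrity constraints.}
We fix a finite set $\Sigma$ of first-order (FO) sentences without constants,
under the active-domain semantics. A \emph{model} is an instance that satisfies
$\Sigma$. A \emph{TGD} has the form
$\forall\vec x\,(\phi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y))$, where
$\phi$ and $\psi$ are conjunctions of atoms. The variables shared by $\phi$ and
$\psi$ are \emph{exported}. The TGD is \emph{frontier-guarded} if one atom of
$\phi$ contains all of them. It is an \emph{ID} if $\phi$ and $\psi$ are single
atoms without repeated variables. We view an ID $\delta$ from relation $R$ to
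relation $S$ as a partial injection from the positions of $R$ to those of $S$,
and write $\delta(X)$ for the image of $X\cap\dom\delta$. Its \emph{width} is
$|\dom\delta|$, and a \emph{UID} is an ID of width~1. An \emph{FD} $D\to j$ on
$R$ says that two $R$-facts that agree on the positions of $D$ also agree on
$j$.

We call $\Sigma$ \emph{basic} if it consists of IDs, or of FDs, or of UIDs and
standard FDs.

\paragraph*{Access model and plans.}
A \emph{schema} $\Sch$ consists of a finite signature, the constraints $\Sigma$,
and finitely many \emph{methods}. A method $\mt$ has a relation $R$, a set
$\In(\mt)$ of input positions, and possibly a \emph{result bound} $k\geq1$. An
\emph{access} is a method with a \emph{binding} of its input positions to
values. It \emph{matches} the $R$-facts that have these values. A \emph{valid
output} consists of all matching facts, except that when the method has a bound
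$k$ and more than $k$ facts match, it consists of any $k$ of them. A
\emph{selection} on $I$ picks a valid output for each access.

A \emph{monotone plan} is a finite sequence of commands, each of which fills a
table. A command evaluates a relational algebra expression without difference,
over constants and earlier tables. It stores either the result, or the outputs
of a method on all bindings in the result. The plan returns true if a designated
table is non-empty. It \emph{answers} $Q$ if it returns the truth value of $Q$
on every model, under every selection. We then call $Q$ \emph{answerable}.

\paragraph*{Simplifications.}
The \emph{choice simplification} of $\Sch$ sets all result bounds to~1. For
basic $\Sigma$, we define the set $\Vis(\mt)$ of \emph{visible positions} of a
method. It contains all positions if $\mt$ has no bound, and otherwise it is the
closure of $\In(\mt)$ under the FDs of $\Sigma$. The \emph{FD simplification}
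replaces each bounded method $\mt$ on $R$ by an unbounded method with the same
inputs, on a new relation constrained to be the projection of $R$ to
$\Vis(\mt)$. Without FDs, the new method only tells whether a matching fact
exists, and this is the \emph{existence-check simplification}.

\paragraph*{The chase.}
We only chase with the IDs of $\Sigma$. The forest $\chase(A)$ has one root for
each fact of $A$. For each ID $\delta$ from $R$ to $S$, each $R$-fact $F$ of the
forest has a \emph{$\delta$-child}. This is an $S$-fact that holds the $j$-th
value of $F$ at position $\delta(j)$, for $j\in\dom\delta$, and holds distinct
fresh \emph{nulls} elsewhere. A null occurs only in the subtree where it was
created, and never twice in one fact. We also view the forest as an instance.

This instance satisfies the IDs. Any homomorphism from $A$ to an instance
satisfying the IDs extends to it, level by level. We write $A\vdash B$, and say
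that $A$ \emph{entails} $B$, if $B$ has a homomorphism to $\chase(A)$. So
$\vdash$ is transitive, and on CQs it is containment under the IDs. A
homomorphism sends each fact into a single tree, so for finite $B$:
\begin{equation}\label{eq:small}
\text{if $A\vdash B$, then $A'\vdash B$ for some $A'\subseteq A$ with
$|A'|\leq|B|$.}
\end{equation}
Basic constraints can be satisfied by keeping a part of the chase:

\begin{lemma}\label{lem:complete}
Let $\Sigma$ be basic, and let $A$ be a countable instance satisfying the FDs.
There is a model $M(A)$ with $A\subseteq M(A)\subseteq\chase(A)$. If $A=U\cup N$
and $U$ is a model, then $M(A)\subseteq U\cup\chase(N)$.
\end{lemma}

\begin{proof}
Start from $A$ and go through the other nodes of $\chase(A)$, parents before
children. Keep the $\delta$-child of $F$ if $F$ was kept and still has no
witness for $\delta$. The result satisfies the IDs, and no child of a root in
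$U$ is kept. It remains to check the FDs when the IDs are unary and the FDs are
standard. The exported value of a kept child did not yet occur at its position,
as there was no witness, and its other values are fresh. So the child agrees on
no position with an earlier fact of its relation, and it violates no FD.
\end{proof}

In~\cite{AB18}, the FD simplification is defined from all FDs \emph{implied} by
$\Sigma$. For basic $\Sigma$ this is the same notion: apply the lemma to two
facts that agree exactly on $\Vis(\mt)$.

\section{Simplifying Result Bounds}\label{sec:simplify}

In this section we characterize answerability for basic constraints, which will
prove Theorem~\ref{thm:main}(a). We start with a necessary condition that holds
for all constraints.

\paragraph*{Access monotonic-determinacy.}
A subinstance $A\subseteq I$ is \emph{access-valid} in $I$ if every access with
a binding in $\adom(A)\cup K$ has a valid output on $I$ that lies within $A$. We
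say that $Q$ is $\amd$ if the following holds: whenever two models $I_1,I_2$
have a common subinstance that is access-valid in $I_1$, and $Q$ holds in $I_1$,
then $Q$ holds in $I_2$.

\begin{lemma}\label{lem:amd}
If $Q$ is answerable, then it is $\amd$.
\end{lemma}

\begin{proof}
Let $\PL$ answer $Q$, and let $I_1,I_2$ be as above, with common subinstance
$A$. After renaming values, the constants of $\PL$ outside $K$ occur in neither
model, so accesses that use them return nothing. For each access with a binding
in $\adom(A)\cup K$, select on $I_1$ an output within $A$. As $A\subseteq I_2$,
this output extends to a valid output on $I_2$, which we select there. Complete
both selections arbitrarily. By induction on the commands, each table computed
on $I_1$ contains only constants and values of $A$, and is included in the same
table computed on $I_2$. As $\PL$ returns true on $I_1$, it does so on $I_2$.
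\end{proof}

\paragraph*{The visible part of the chase.}
Until the end of Section~\ref{sec:decide}, $\Sigma$ is basic. We may assume that
$Q$, as an instance, satisfies the FDs. Indeed, merging values as the FDs
require takes polynomial time and gives an equivalent query. If two constants
must be merged, then $Q$ holds in no model and the plan that returns false
answers it.

We define the \emph{accessible} values inductively, starting from $K$. A method
$\mt$ \emph{exposes} a fact $F\in\chase(Q)$ of its relation if the values of $F$
at $\In(\mt)$ are accessible. Its values at $\Vis(\mt)$ are then accessible too.
In this case, a \emph{trace} of $F$ by $\mt$ is a copy of $F$ with distinct
fresh nulls at the positions outside $\Vis(\mt)$. We let $V$ consist of one
trace for each such pair $(F,\mt)$.

\begin{theorem}\label{thm:criterion}
If $\Sigma$ is basic and $Q$ satisfies the FDs, then the following are
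equivalent:
\begin{enumerate}
\item[(i)] $Q$ is answerable in $\Sch$;
\item[(ii)] $V\vdash Q$;
\item[(iii)] $Q$ is answerable in the FD simplification of $\Sch$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $U:=M(Q)$, and let $k\geq1$ be at least as large as
every result bound. Let $N$ consist of $k$ traces of $F$ by $\mt$, for each
$F\in U$ and each $\mt$ that exposes $F$. If all positions are visible, these
traces all equal $F$.

We claim that $U\cup N$ satisfies each FD $D\to j$. Take two distinct facts that
agree on $D$. Neither has a fresh null in $D$, because these nulls occur only
once. As visible positions are closed under the FDs, neither has a fresh null at
$j$. So on $D\cup\{j\}$ both coincide with facts of $U$, and they agree on $j$.

Let $I_1:=M(U\cup N)$ and $A:=I_1\cap\chase(N)$. Then $N\subseteq A$, and
$I_1=U\cup A$ by Lemma~\ref{lem:complete}. We claim that $A$ is access-valid in
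$I_1$. Take an access to $\mt$ with a binding in $\adom(A)\cup K$. We are done
unless it matches some $F\in U\setminus A$. Every value of $A$ is accessible or
does not occur in $U$, so $\mt$ exposes $F$. Since $F\notin N$, some position is
not visible. Hence $\mt$ is bounded, and $N$ contains $k$ distinct matching
traces of $F$. These provide a valid output.

As a subset of $I_1$, the instance $A$ satisfies the FDs, so we can set
$I_2:=M(A)$. By Lemma~\ref{lem:amd}, $Q$ holds in $I_2\subseteq\chase(A)$.
Collapsing the $k$ copies of each trace maps $N$ to $V$. Thus
$V\vdash N\vdash A\vdash Q$.

(ii)$\Rightarrow$(iii). By~\eqref{eq:small}, some finite $W\subseteq V$ entails
$Q$. The plan starts with the values of $K$ and works in rounds. In each round,
it calls each method of the simplification on all bindings over the values known
so far, and adds the outputs to a table $T_\mt$. It runs for as many rounds as
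the inductive definition above needs to expose the facts whose traces form $W$.
It then evaluates a CQ $q$ with one atom $T_\mt(\vec a)$ for each trace in $W$,
where $\mt$ is the method of the trace and $\vec a$ lists its values at
$\Vis(\mt)$.

If $Q$ holds in a model $I$, then there is a homomorphism $g:\chase(Q)\to I$. By
induction on $r$, it maps the values that are accessible after $r$ steps to
values known after $r$ rounds. So $g$ is a match of $q$. Conversely, a match of
$q$ extends to a homomorphism $W\to I$, because the nulls at non-visible
positions occur only once. As $W\vdash Q$, the query $Q$ then holds in $I$.

(iii)$\Rightarrow$(i). In a model, the facts that match an access to a bounded
method $\mt$ agree on $\Vis(\mt)$, and one is returned if one exists. So calling
$\mt$ and projecting simulates the new method.
\end{proof}

\section{Decidability of Monotone Answerability}\label{sec:decide}

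We must now decide whether the possibly infinite instance $V$ entails $Q$. We
first replace $V$ by a finite query, and then explain how to compute this query.

\paragraph*{Forgetting the joins on nulls.}
The \emph{pattern} of a fact is obtained by writing $*$ in place of each value
that does not occur in $Q$. We let $Q^*$ be the CQ that has one atom for each
pattern of a fact of $V$, with each occurrence of $*$ replaced by its own fresh
variable.

\begin{example}
Take $Q=\kw{Order}(o,c)$ in Example~\ref{ex:shop}. Without the result bound, $V$
consists of infinitely many pairs $\kw{Parcel}(o,t_i)$, $\kw{Scan}(t_i,d_i)$. So
$Q^*$ is $\kw{Parcel}(o,x)\wedge\kw{Scan}(y,z)$, which entails $Q$. The join on
$t_i$ serves to reach a parcel, but not to conclude that an order exists. With
the bound, $Q^*$ is $\kw{Scan}(y,z)$, which does not entail $Q$.
\end{example}

\begin{lemma}\label{lem:star}
We have $V\vdash Q$ iff $Q^*\vdash Q$.
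\end{lemma}

\begin{proof}
The backward direction holds because $Q^*$ has a homomorphism to $V$. For the
forward direction, take a smallest $W\subseteq V$ with $W\vdash Q$. It is finite
by~\eqref{eq:small}. For each fact of $W$, fix a node of $\chase(Q)$ of which it
is a trace, and call the root above this node its \emph{origin}. Let
$Q_0\subseteq Q$ be the set of origins.

Mapping each trace back to its node shows that $Q_0\vdash W$, so $Q_0\vdash Q$.
We also have $W\vdash Q_0$, because $Q_0\subseteq Q$. By~\eqref{eq:small}, some
$W'\subseteq W$ with $|W'|\leq|Q_0|$ entails $Q_0$, and hence entails $Q$. The
minimality of $W$ gives $|W|\leq|Q_0|$. So the facts of $W$ have pairwise
distinct origins.

Distinct trees share no null, and no fact repeats a null. Hence each null occurs
only once in $W$. Sending each fact to the atom with the same pattern is
therefore a homomorphism $W\to Q^*$, and we get $Q^*\vdash W\vdash Q$.
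\end{proof}

\paragraph*{Computing the patterns.}
To compute $Q^*$, we need to know which positions of a chase fact hold
accessible values. We use \emph{rules} $R:P\Rightarrow j$. Such a rule is
\emph{sound} if every $R$-fact of $\chase(Q)$ with accessible values at the
positions of $P$ has an accessible value at $j$. For a set $X$ of positions of a
relation, $X^+$ denotes its closure under the rules on that relation.

We start with the rules $R:\In(\mt)\Rightarrow j$, for each method $\mt$ on $R$
and each $j\in\Vis(\mt)$. We then repeat the following step until it adds
nothing:
\begin{quote}
If $\delta$ is an ID from $R$, $P\cup\{j\}\subseteq\dom\delta$, and
$\delta(j)\in\delta(P)^+$, then add $R:P\Rightarrow j$.
\end{quote}
The initial rules are sound by definition. Each added rule is sound, as we see
by applying the earlier rules to the $\delta$-child.

Let $B$ be the closure of $K$ under applying the rules to the facts of $Q$. We
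\emph{mark} a set $X_F$ of positions in each node $F$ of $\chase(Q)$, from the
top down. In a root, we mark the positions that hold a value of $B$. In the
$\delta$-child $G$ of $F$, we mark $X_G:=\delta(X_F)^+$. Note that every $X_F$
is closed under the rules.

\begin{lemma}\label{lem:marks}
A position of a node is marked iff it holds an accessible value.
\end{lemma}

\begin{proof}
Marked positions hold accessible values, because the rules are sound. For the
converse, let $G$ be the $\delta$-child of $F$ and let $j\in\dom\delta$. If
$j\in X_F$, then $\delta(j)\in X_G$ by definition. If $\delta(j)\in X_G$, then
we have the rule $X_F\cap\dom\delta\Rightarrow j$, so $j\in X_F$. Thus a value
copied along an edge is marked at both ends or at neither.

Following such copies upwards, each occurrence of a value leads to the place
where it was created as a null, or to a root, where the mark depends only on the
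value. So each value is marked everywhere or nowhere. The set of marked values
contains $K$. It is closed under the step that defines accessibility, because
every $X_F$ is closed under the initial rules. Hence it contains all accessible
values.
\end{proof}

\begin{proposition}\label{prop:compute}
Given a query and a schema of total size $n$, with basic constraints whose IDs
have width at most $w$, we can compute $Q^*$ in time $n^{O(w+1)}$.
\end{proposition}

\begin{proof}
At most $w2^w$ rules are added for each ID, so the rules and $B$ can be computed
in this time. Call the pattern of a node $F$, together with $X_F$, its
\emph{state}. The state of a $\delta$-child depends only on $\delta$ and on the
restriction of its parent's state to $\dom\delta$. So there are at most
$n+n(2n+2)^w$ states, and a graph search from the roots finds them all. By
Lemma~\ref{lem:marks}, a method $\mt$ on the relation of $F$ exposes $F$ iff
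$\In(\mt)\subseteq X_F$. The pattern of the trace is that of $F$, with $*$
outside $\Vis(\mt)$.
\end{proof}

\paragraph*{Complexity.}
We are left with a containment problem in which access methods and FDs no longer
appear. It is covered by the following classical result, proved for completeness
in Appendix~\ref{app:jk}.

\begin{proposition}[\cite{JK84}]\label{prop:jk}
Containment of Boolean CQs under IDs is in $\exptime$. For every fixed bound on
the width, it is in $\np$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:star}, $Q$ is answerable iff
$Q^*\vdash Q$. For fixed $w$, we compute $Q^*$ in polynomial time and test this
in $\np$. FDs are covered by $w=0$, and UIDs with standard FDs by $w=1$. For
unbounded width, we compute $Q^*$ in exponential time. By~\eqref{eq:small}, it
suffices to test its subsets with at most $|Q|$ atoms. There are exponentially
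many of them, and each has polynomial size, so the total time is exponential.
\end{proof}

\section{Schema Simplification for Expressive Constraints}\label{sec:choice}

We now leave basic constraints and prove Theorem~\ref{thm:main}(c). Call
$A\subseteq I$ \emph{choice-valid} in $I$ if it is access-valid for the choice
simplification. Say that $A$ \emph{forces} $Q$ if $Q$ holds in every model to
which $A$ has a homomorphism. Condition~(iii) below does not depend on the
values of the result bounds, so it suffices to prove:

\begin{theorem}\label{thm:choice}
If $\Sigma$ consists of equality-free FO sentences, or of TGDs and FDs, then the
following are equivalent:
\begin{enumerate}
\item[(i)] $Q$ is answerable in $\Sch$;
\item[(ii)] $Q$ is $\amd$ in $\Sch$;
\item[(iii)] in every model where $Q$ holds, every choice-valid subinstance
forces $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is Lemma~\ref{lem:amd}.

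(ii)$\Rightarrow$(iii). Let $I$ be a model where $Q$ holds, let $A$ be
choice-valid in $I$, and let $h$ be a homomorphism from $A$ to a model $J$. We
must show that $Q$ holds in $J$. We first build a model $I^+\supseteq I$ and a
homomorphism $\pi:I^+\to I$ that is the identity on $I$.
\begin{itemize}
\item \emph{Equality-free case.} The values are the pairs $(a,i)$ with
$a\in\adom(I)$ and $i\in\mathbb N$. We identify $a$ with $(a,0)$, and let $\pi$
be the first projection. The facts are all those that $\pi$ maps into $I$. By
induction on formulas, an equality-free formula holds of a tuple in $I^+$ iff it
holds of its image in $I$. So $I^+$ is a model.
\item \emph{TGDs and FDs.} The values are the eventually constant sequences over
$\adom(I)$. We identify $a$ with $(a,a,\ldots)$, and let $\pi$ give the eventual
value. The facts are those that belong to $I$ at every coordinate. The FDs hold
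coordinate by coordinate. So do the TGDs: if we fix one witness for each body
match in $I$, then an eventually constant sequence of matches gets an eventually
constant sequence of witnesses.
\end{itemize}

We claim that $A^+:=\{F\in I^+\mid\pi(F)\in A\}$ is access-valid in $I^+$ for
$\Sch$. Take an access with a binding in $\adom(A^+)\cup K$. We are done unless
it matches some fact $G\notin A^+$. The image of the access under $\pi$ then
matches $\pi(G)\notin A$. As $A$ is choice-valid, the method is bounded, and the
image also matches some $F\in A$. It suffices to find infinitely many facts that
match the access and that $\pi$ maps to $F$.

In the first case, $F\neq\pi(G)$ shows that there is a non-input position. We
lift $F$ according to the binding and vary the index at that position. In the
second case, view $G$ as a sequence of facts, equal to $\pi(G)$ from some
coordinate $m_0$ on. For each $m\geq m_0$, replace its terms by $F$ from
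coordinate $m$ on. The resulting facts are distinct, and they match the access
because $F$ and $\pi(G)$ agree on the input positions. This proves the claim.

Let $C$ be the set of all facts over $\adom(I^+)$ in the first case, and let
$C:=I^+$ in the second. The direct product $J\times C$ is a model. This follows
from the same induction as above in the first case, and holds componentwise in
the second. Extend $h$ by the identity on $K$. The map $s\mapsto(h(\pi(s)),s)$
is injective on $\adom(A^+)\cup K$ and sends $A^+$ into $J\times C$. After
renaming the values of the product so that this map is an inclusion, we can
apply~(ii) to $I^+$ and $J\times C$. We get a match of $Q$ in $J\times C$ that
sends each $c\in K$ to $(c,c)$. Its first projection is a match in $J$.

(iii)$\Rightarrow$(i). Let $r\in\mathbb N$, and let $q$ be a finite union of CQs
that each force $Q$. The plan $\PL_{r,q}$ starts from $K$, performs all possible
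accesses for $r$ rounds, and evaluates $q$ on the retrieved facts. When it
returns true on a model, $Q$ holds there.

Now take a model where $Q$ holds, and a selection. The set of facts retrieved
over all rounds is choice-valid, so it forces $Q$. By compactness, reading its
values as constant symbols, a finite subset forces $Q$. So some $\PL_{r,q}$
returns true for this model and selection.

To obtain a single plan, represent a selection by one new relation per method,
holding all facts that the method returns. FO sentences can then say that the
selection is valid, that the constants of $K$ are distinct, that $\Sigma$ and
$Q$ hold, and that $\PL_{r,q}$ returns false. We have just seen that these
sentences, taken for all $r$ and $q$, are inconsistent. By compactness, finitely
many pairs $(r,q)$ already make them so. The plan given by the largest of these
$r$ and the union of these $q$ answers $Q$.
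\end{proof}

The last step also gives (ii)$\Rightarrow$(i) for arbitrary FO constraints,
which is the hard direction of Theorem~3.1 of~\cite{AB18}. Under~(ii), $Q$ holds
in every model that \emph{contains} the retrieved facts. So the same argument
applies, using CQs that assert that their values are pairwise distinct and
differ from the constants.

\section{Decidability Using Choice Simplification}\label{sec:fg}

For frontier-guarded TGDs we follow~\cite{AB18}. We use the fact that
containment of Boolean CQs under such TGDs is in $\twoexp$~\cite{BMRT11}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By Theorem~\ref{thm:choice}, we must decide whether $Q$ is $\amd$ in the choice
simplification. Add a primed copy of the signature and a unary relation $\acc$,
and write $\acc(\vec x)$ for $\bigwedge_i\acc(x_i)$. Let $\Gamma$ consist of
$\Sigma$, its primed copy, and one TGD for each method, where $R$ is its
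relation and $\vec x$ fills its input positions:
\begin{align*}
\acc(\vec x)\wedge R(\vec x,\vec y)&\to R'(\vec x,\vec y)\wedge\acc(\vec y)
&&\text{if it has no bound,}\\
\acc(\vec x)\wedge R(\vec x,\vec y)&\to\exists\vec z\;
R(\vec x,\vec z)\wedge R'(\vec x,\vec z)\wedge\acc(\vec z)
&&\text{otherwise.}
\end{align*}
These TGDs are frontier-guarded. We test whether
$Q\wedge\bigwedge_{c\in K}\acc(c)$ is contained under $\Gamma$ in the primed
copy of $Q$. A counterexample $I_1,I_2,A$ to $\amd$ refutes this containment:
take $I_1$ as the unprimed part, $I_2$ as the primed part, and $\adom(A)\cup K$
as $\acc$. Conversely, the two parts of a counterexample to the containment
refute $\amd$, taking for $A$ their common facts whose values are all in $\acc$.
\end{proof}

\section{Summary and Conclusion}

For IDs, for FDs, and for UIDs with standard FDs, we have shown that a Boolean
CQ $Q$ is answerable exactly when an explicit query $Q^*$ is contained in $Q$
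under the IDs of the schema. For bounded width, this is a polynomial-time
reduction to the problem solved by Johnson and Klug. We have also shown that the
values of result bounds do not matter under equality-free constraints, or under
TGDs and FDs.

We have not treated the two variants of answerability that~\cite{AB18} also
discusses, namely correctness on finite instances only and plans with
difference. We also leave open the complexity for UIDs mixed with FDs whose
left-hand side is empty.

\begin{thebibliography}{99}\small

\bibitem{AB18} A.~Amarilli and M.~Benedikt. When can we answer queries using
result-bounded data interfaces? In \emph{PODS}, 2018. Extended version:
arXiv:1706.07936.

\bibitem{AB22} A.~Amarilli and M.~Benedikt. When can we answer queries using
result-bounded data interfaces? \emph{LMCS}, 18(2):14:1--14:81, 2022.

\bibitem{AB26} A.~Amarilli and M.~Benedikt. Tighter bounds for query answering
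with guarded TGDs. \emph{LMCS}, 22(2):8:1--8:44, 2026.

\bibitem{BMRT11} J.-F.~Baget, M.-L.~Mugnier, S.~Rudolph, and M.~Thomazo. Walking
the complexity lines for generalized guarded existential rules. In \emph{IJCAI},
2011.

\bibitem{BBB13} V.~B\'ar\'any, M.~Benedikt, and P.~Bourhis. Access patterns and
integrity constraints revisited. In \emph{ICDT}, 2013.

\bibitem{book} M.~Benedikt, J.~Leblay, B.~ten Cate, and E.~Tsamoura.
\emph{Generating Plans from Proofs: The Interpolation-Based Approach to Query
Reformulation}. Morgan \& Claypool, 2016.

\bibitem{BS81} S.~Burris and H.~P.~Sankappanavar. \emph{A Course in Universal
Algebra}. Springer, 1981.

\bibitem{CLR03} A.~Cal\`{\i}, D.~Lembo, and R.~Rosati. On the decidability and
complexity of query answering over inconsistent and incomplete databases. In
\emph{PODS}, 2003.

\bibitem{DLN07} A.~Deutsch, B.~Lud\"ascher, and A.~Nash. Rewriting queries using
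views with access patterns under integrity constraints. \emph{TCS}, 371(3),
2007.

\bibitem{Fagin82} R.~Fagin. Horn clauses and database dependencies.
\emph{JACM}, 29(4), 1982.

\bibitem{GMP15} G.~Gottlob, M.~Manna, and A.~Pieris. Polynomial rewritings for
linear existential rules. In \emph{IJCAI}, 2015.

\bibitem{JK84} D.~S.~Johnson and A.~Klug. Testing containment of conjunctive
queries under functional and inclusion dependencies. \emph{JCSS}, 28(1), 1984.

\bibitem{LMSS95} A.~Y.~Levy, A.~O.~Mendelzon, Y.~Sagiv, and D.~Srivastava.
Answering queries using views. In \emph{PODS}, 1995.

\bibitem{Li03} C.~Li. Computing complete answers to queries in the presence of
limited access patterns. \emph{VLDB Journal}, 12(3), 2003.

\bibitem{NSV10} A.~Nash, L.~Segoufin, and V.~Vianu. Views and queries:
Determinacy and rewriting. \emph{TODS}, 35(3), 2010.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:jk}: Containment under IDs}
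\label{app:jk}

The argument follows the ideas of~\cite{JK84,GMP15}. We are given CQs $A$ and
$B$ and IDs of width at most $w$, of total size $n$, and we must decide whether
$A\vdash B$.

A \emph{derivation} starts from $A$ and adds one fact at a time. Each step picks
a fact $F$ that is already present and adds a fact of $\chase(\{F\})$, with its
nulls renamed to distinct unused values. A step can be checked in time
$n^{O(w+1)}$. Indeed, up to renaming nulls, $\chase(\{F\})$ has at most
$1+n(n+1)^w$ facts, and a graph search finds them. We claim that $A\vdash B$ iff
$B$ has a homomorphism to the result of a derivation with at most $2|B|$ steps.
Guessing the derivation and the homomorphism then gives the $\np$ bound, and
enumerating them gives the $\exptime$ bound.

For one direction, the inclusion of $A$ in $\chase(A)$ extends, step by step, to
a homomorphism from the result of any derivation.

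For the other, take a homomorphism $B\to\chase(A)$. Choose a node for each fact
of its image, and close this set under lowest common ancestors within each tree.
This gives at most $2|B|$ chosen nodes. Add those that are not roots, ancestors
first. We derive each such node $G$ from its nearest chosen proper ancestor $F$,
or from its root $F$ if it has none.

It remains to check that a value of $G$ that is not in $F$ is still unused. Such
a value is a null created strictly below $F$ on the path to $G$. If a chosen
node $G'$ contains it, then the lowest common ancestor of $G$ and $G'$ is a
chosen node on this path, strictly below $F$. This node can only be $G$. So $G'$
is $G$ or a descendant of $G$, and it was not added earlier. \qed

\end{document}
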